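# Worst-Case Convergence of GCR for Matrices with Given Eigenvalues and Positive-Definite Symmetric Part

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how slowly the generalized conjugate residual method can converge when both the eigenvalues of the matrix and a set containing its field of values are given. The set is compact, convex, symmetric about the real axis and contained in the open right half-plane, and the eigenvalues lie in its interior. Sweeping the eigenvalues onto the boundary of the set produces the spectrum of a normal matrix. We show that the classical bound for this normal matrix equals the worst-case relative residual, up to a factor polynomial in the order and in one geometric ratio. A single example attains this at every step.

For matrices with real eigenvalues and positive-definite symmetric part $M$, we bound the relative residual after $n$ steps by $2xe^{1-x}$ whenever $x=n^2\lambda_{\min}(M)/(2\operatorname{tr}M)\ge1$. For fixed $x$, the worst case over such matrices of all orders tends to $e^{-x}$ as $n\to\infty$.

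## 1. Introduction

The generalized conjugate residual method (GCR) of Eisenstat, Elman and Schultz [8] solves linear systems whose real $N\times N$ matrix $A$ has positive-definite symmetric part $M$. Its residuals, which are also those of GMRES [18], satisfy

$$\|r_n\|=\min_{q\in P_n}\|q(A)r_0\|, \tag{1.1}$$

where $P_n$ is the set of real polynomials of degree at most $n$ with $q(0)=1$. Theorem 3.3 of [8] contains two kinds of estimate. The first uses positivity and ignores the eigenvalues:

$$\|r_n\|\le\left[1-\lambda_{\min}(M)^2/\|A\|^2\right]^{n/2}\|r_0\|. \tag{1.2}$$

The second uses the eigenvalues $\Lambda$ and the condition number $K(T)$ of an eigenvector matrix, and ignores positivity:

$$\|r_n\|\le K(T)\,M_n(\Lambda)\,\|r_0\|,\qquad M_n(\Lambda):=\min_{q\in P_n}\max_{\lambda\in\Lambda}|q(\lambda)|. \tag{1.3}$$

The first estimate was improved by Beckermann, Goreinov and Tyrtyshnikov [2]. If the field of values lies in a compact convex set $\Omega$ not containing the origin, then the relative residual is at most $3\gamma^n$, where $\gamma$ is the asymptotic convergence factor of $\Omega$ (Beckermann [1]). The eigenvalues play no part in this bound.

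The second estimate is limited by a theorem of Greenbaum, Pták and Strakoš [13]: any nonincreasing residual curve can occur with any nonzero eigenvalues. Their matrices, however, need not have positive-definite symmetric part. Later eigenvalue bounds retain a measure of nonnormality, such as $K(T)$ [4] or the norms of spectral projectors [9], and this can be arbitrarily large.

We ask for the best bound that follows from the eigenvalues and the field of values together. The answer has the form (1.3) with two changes. The factor $K(T)$ is replaced by a polynomial in $N$ and a geometric ratio. The eigenvalues, assumed to lie in the interior of $\Omega$, are replaced by $N$ points on its boundary, distributed according to their harmonic measures. An example shows that only the polynomial factor can be improved. We know of no earlier result that determines this worst case for general spectra.

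In Section 2, we construct the example and reduce the worst case to scalar extremal problems. In Section 3, we prove the comparison with a normal matrix and find the step at which the eigenvalues begin to improve on the rate $\gamma$. In Section 4, we show that for real eigenvalues a given accuracy is reached in order $\sqrt{\operatorname{tr}M/\lambda_{\min}(M)}$ steps, and we find the sharp asymptotic constant. In Section 5, we discuss related work. Exact arithmetic is assumed throughout.

### Notation

Vector and matrix norms are Euclidean, and inner products are linear in the first argument. The field of values is $F(A):=\{(Av,v):v\in\mathbb C^N,\ \|v\|=1\}$.

In Sections 2 and 3, $\Omega$ is a compact convex subset of the open right half-plane, symmetric about the real axis. Its boundary is $\Gamma$, and $\|f\|_\Gamma:=\max_\Gamma|f|$. The list $\Lambda=(\lambda_1,\dots,\lambda_N)$ lies in the interior of $\Omega$, may contain repetitions, and is closed under conjugation. Thus $\omega(z):=\prod_j(z-\lambda_j)$ is a real polynomial. We set

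$$\varrho:=\max_{z\in\Omega}|z|,\qquad \delta:=\operatorname{dist}\bigl(\Gamma,\{0,\lambda_1,\dots,\lambda_N\}\bigr),\qquad X:=N\varrho/\delta .$$

Since $\Omega$ contains a disk of radius $\delta$ and is at distance at least $\delta$ from the origin, $X\ge\varrho/\delta\ge3$.

For $0\le n<N$, let $W_n$ be the supremum of $\|r_n\|/\|r_0\|$ over all real $r_0\neq0$ and all real $N\times N$ matrices $A$ with characteristic polynomial $\omega$ and $F(A)\subset\Omega$.

## 2. Two Extremal Problems

In this section, we compare $W_n$ with an interpolation problem and with a problem for rational functions. Both lower bounds come from one construction. Let

$$\mathcal G_n:=\{q+\omega p:\ q\in P_n,\ p\text{ a real polynomial}\}.$$

**Lemma 2.1.** Let $\nu$ be a probability measure on $\Gamma$ that is invariant under conjugation and dominates a positive multiple of arc length. There are a real $N\times N$ matrix $A$ and a real vector $r_0$ such that $A$ has characteristic polynomial $\omega$, $F(A)\subset\Omega$, $0<\|r_0\|\le1$, and

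$$\|r_n\|^2=\inf_{g\in\mathcal G_n}\int|g|^2\,d\nu,\qquad 0\le n<N. \tag{2.1}$$

**Proof.** Let $H$ be the closure of the complex polynomials in $L^2(\nu)$, and let $H_0$ be the closure of the multiples of $\omega$. By Cauchy's formula, the values and derivatives of a polynomial at the $\lambda_j$ are bounded functionals on $H$. Hence no nonzero polynomial of degree less than $N$ lies in $H_0$, and the classes of $1,z,\dots,z^{N-1}$ form a basis of the Hilbert space $H/H_0$.

Multiplication by $z$ induces an operator $A$ on $H/H_0$ whose matrix in this basis is the companion matrix of $\omega$. The Gram matrix of the basis is real by the symmetry of $\nu$ and $\Lambda$, so $A$ remains real after orthonormalization. Identify $H/H_0$ with $H\ominus H_0$. For a unit vector $g$ in this space,

$$(Ag,g)=\int z|g|^2\,d\nu\in\Omega$$

by convexity. Finally, let $r_0$ be the class of $1$. Then $0<\|r_0\|\le1$, and (2.1) follows from (1.1) and the definition of the quotient norm. Real $p$ suffice by symmetry.

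Q.E.D.

**Theorem 2.2.** Let $D_n:=\inf_{g\in\mathcal G_n}\|g\|_\Gamma$. Then

$$D_n\le W_n\le(1+\sqrt2)\,D_n .$$

**Proof.** Crouzeix and Palencia [5] proved that $\|g(A)\|\le(1+\sqrt2)\max_{F(A)}|g|$ for every polynomial $g$. If $g=q+\omega p$, then $g(A)=q(A)$, which gives the upper bound.

The symmetric probability measures on $\Gamma$ form a weak-* compact convex set. The integral $\int|g|^2d\nu$ is continuous and affine in $\nu$, and convex in $g\in\mathcal G_n$. By the minimax theorem [10],

$$\max_\nu\inf_g\int|g|^2d\nu=\inf_g\max_\nu\int|g|^2d\nu=D_n^2 .$$

Mix a maximizing measure with normalized arc length, using weights $1-\eta$ and $\eta$. Lemma 2.1 gives $W_n^2\ge(1-\eta)D_n^2$ for every $\eta\in(0,1)$.

Q.E.D.

It is hard to read off the size of $D_n$ from its definition. We therefore introduce

$$E_n:=\max\left\{\frac{|f(0)|}{\|f\|_\Gamma}:\ f=\frac{s}{\omega}\neq0,\ \ s\text{ a polynomial},\ \deg s\le N-1-n\right\}.$$

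The competing functions have their poles among the eigenvalues and vanish to order at least $n+1$ at infinity.

Every run of GCR with $r_n\ne0$ produces such a function. Define

$$h(z):=\frac{\bigl((zI-A)^{-1}r_0,\,r_n\bigr)}{\|r_n\|^2},\qquad f_n(z):=1-zh(z). \tag{2.2}$$

By (1.1), $(A^lr_0,r_n)=0$ for $1\le l\le n$, and $(r_0,r_n)=\|r_n\|^2$. Expanding the resolvent at infinity gives

$$f_n(0)=1,\qquad f_n(z)=O(z^{-n-1}),\qquad \omega f_n\text{ is a polynomial}. \tag{2.3}$$

**Theorem 2.3.** For $0\le n<N$,

$$(\delta/\varrho)\,E_n\le W_n\le 2X\,E_n . \tag{2.4}$$

There is one admissible pair $(A,r_0)$ for which $\|r_n\|/\|r_0\|\ge(\delta/\varrho)E_n$ for all $n<N$.

**Proof.** Apply Lemma 2.1 with $\nu$ equal to normalized arc length. Let $f=s/\omega$ compete for $E_n$, and let $g=q+\omega p\in\mathcal G_n$. The function $ps/z$ is analytic on $\Omega$. The function $qf/z$ is $O(z^{-2})$, and its only possible pole outside $\Omega$ is at the origin. Therefore

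$$\int_\Gamma \frac{g(z)f(z)}{z}\,dz=-2\pi i f(0).$$

The length of $\Gamma$ is at most $2\pi\varrho$, and $|z|\ge\delta$ on $\Gamma$. Hence

$$|f(0)|\le\frac{\varrho}{\delta}\,\|f\|_\Gamma\left(\int|g|^2d\nu\right)^{1/2}.$$

With (2.1), this proves the lower bound for all $n$ at once.

For the upper bound, let $A$ be any admissible matrix and let $z\in\Gamma$. A supporting line at $z$ gives a number $c$ with $|c|=1$ such that $c(zI-A)$ has positive-semidefinite Hermitian part. Its inverse has the same property.

Let $(b_{jl})$ be a triangular Schur form of this inverse. Then $|b_{jj}|\le1/\delta$. The $2\times2$ principal minors of the Hermitian part give

$$|b_{jl}|^2\le4\operatorname{Re}b_{jj}\operatorname{Re}b_{ll}\le4/\delta^2,\qquad j<l.$$

Taking the Frobenius norm, we obtain $\|(zI-A)^{-1}\|\le\sqrt2N/\delta$. If $r_n\neq0$, it follows that

$$\|f_n\|_\Gamma\le1+\sqrt2\,X\,\frac{\|r_0\|}{\|r_n\|}\le2X\,\frac{\|r_0\|}{\|r_n\|}.$$

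By (2.3), $1\le E_n\|f_n\|_\Gamma$.

Q.E.D.

For example, the last step is governed by $E_{N-1}=\min_\Gamma|\omega|/|\omega(0)|$.

## 3. Sweeping the Eigenvalues to the Boundary

In this section, we show that $W_n$ is, up to a power of $X$, the bound (1.3) for a normal matrix with spectrum on $\Gamma$.

Let $\sigma$ be the sum of the harmonic measures of $\Omega$ at $\lambda_1,\dots,\lambda_N$, that is, the balayage of the eigenvalues onto $\Gamma$. It has mass $N$ and no atoms, and it charges every arc. For $z\notin\Omega$, the function $\log|z-\cdot|$ is harmonic near $\Omega$, so

$$\int\log|z-\xi|\,d\sigma(\xi)=\log|\omega(z)|. \tag{3.1}$$

Traverse $\Gamma$ from its leftmost real point, and let $\xi_j$ be the point at which the accumulated mass equals $j-\tfrac12$. We call $\Xi=(\xi_1,\dots,\xi_N)$ the *swept eigenvalues*. They are closed under conjugation, so they form the spectrum of a real normal matrix.

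Put $\varepsilon:=\delta/N^2$, and note that $e\varrho/\varepsilon\le X^2$. We need two preliminary results.

**Lemma 3.1.** Let $m$ be a positive measure on $\Gamma$ with integer mass and no atoms. Cut $\Gamma$ into arcs of mass one, and let $s$ be a monic polynomial with one zero chosen on each arc ($s=1$ if $m=0$). If $\operatorname{dist}(z,\Omega)\ge\varepsilon$, then

$$\left|\log|s(z)|-\int\log|z-\xi|\,dm(\xi)\right|\le13\log X .$$

**Proof.** The left side is at most the sum of the oscillations of $\log|z-\xi|$ over the arcs, and hence at most $\int_\Gamma|d\xi|/|z-\xi|$. Let $\ell(r)$ be the length of the part of $\Gamma$ within distance $r$ of $z$. By convexity, $\ell(r)\le2\pi\min(r,\varrho)$. Thus

$$\int_\Gamma\frac{|d\xi|}{|z-\xi|}=\int_\varepsilon^\infty\frac{\ell(r)}{r^2}\,dr\le2\pi\log\frac{e\varrho}{\varepsilon}\le4\pi\log X .$$

Q.E.D.

**Lemma 3.2.** If $j\ne l$, then $|\xi_j-\xi_l|\ge2\delta/N$.

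**Proof.** The angle that an arc of $\Gamma$ subtends at an interior point is a positive harmonic function of that point. By convexity, its boundary values on the open arc are at least $\pi$. The harmonic measure of the arc is therefore at most this angle divided by $\pi$.

Let $d=|\xi_j-\xi_l|$. We may assume that $d<2\delta$. Let $\Omega_\delta$ be the convex set of points of $\Omega$ at distance at least $\delta$ from $\Gamma$. At any point of $\Omega_\delta$, the chord from $\xi_j$ to $\xi_l$ subtends an angle $\vartheta$ with $\sin(\vartheta/2)\le d/(2\delta)$, by the law of cosines. Hence $\vartheta\le\pi d/(2\delta)<\pi$.

The two arcs joining $\xi_j$ and $\xi_l$ subtend the angles $\vartheta$ and $2\pi-\vartheta$. By continuity, the same arc subtends the smaller angle throughout $\Omega_\delta$, and in particular at every eigenvalue. Its $\sigma$-mass is therefore at most $Nd/(2\delta)$. By construction, this mass is at least one.

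Q.E.D.

**Theorem 3.3.** For $0\le n<N$,

$$X^{-29}\,M_n(\Xi)\le W_n\le X^{29}\,M_n(\Xi). \tag{3.2}$$

The pair $(A,r_0)$ of Theorem 2.3 satisfies the lower bound for all $n<N$.

**Proof.** Let $\psi(z):=\prod_j(z-\xi_j)$. By (3.1) and Lemma 3.1,

$$X^{-13}\le|\psi(z)/\omega(z)|\le X^{13}\qquad\text{if }\operatorname{dist}(z,\Omega)\ge\varepsilon. \tag{3.3}$$

In particular, this holds at $z=0$.

For $z\in\Gamma$, let $z^+$ be obtained by moving a distance $\varepsilon$ along the outward normal of a supporting line at $z$. Then $\operatorname{dist}(z^+,\Omega)=\varepsilon$, and $|z-\zeta|\le|z^+-\zeta|$ for every $\zeta\in\Omega$. Since $(1+\varepsilon/\delta)^N\le e$,

$$|\omega(z)|\le|\omega(z^+)|\le e\,|\omega(z)|. \tag{3.4}$$

For the upper bound, let $f=s/\omega$ compete for $E_n$, with $\|f\|_\Gamma=1$, and let $q\in P_n$. The function $qs/(z\psi)$ is $O(z^{-2})$, so its residues sum to zero:

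$$\frac{s(0)}{\psi(0)}=-\sum_j\frac{s(\xi_j)}{\xi_j\psi'(\xi_j)}\,q(\xi_j). \tag{3.5}$$

By Lemma 3.2,

$$|\psi(\xi_j^+)|\le\varepsilon\,|\psi'(\xi_j)|\left(1+\frac1{2N}\right)^N\le2\varepsilon\,|\psi'(\xi_j)| .$$

Together with (3.3) and (3.4), this gives

$$\left|\frac{s(\xi_j)}{\xi_j\psi'(\xi_j)}\right|\le\frac{2\varepsilon}{\delta}\left|\frac{\omega(\xi_j^+)}{\psi(\xi_j^+)}\right|\le\frac{2X^{13}}{N^2}.$$

Substituting in (3.5) and using (3.3) at the origin, we find that $E_n\le2X^{26}M_n(\Xi)$. By (2.4), $W_n\le4X^{27}M_n(\Xi)\le X^{29}M_n(\Xi)$.

For the lower bound, note that $M_n(\Xi)$ is unchanged if complex polynomials are allowed, because $\Xi$ is symmetric. By the duality of $\ell^\infty$ and $\ell^1$, there are numbers $c_j$ with

$$\sum_j|c_j|=1,\qquad\sum_jc_j=M_n(\Xi),\qquad\sum_jc_j\xi_j^{\,l}=0\quad(1\le l\le n).$$

The polynomial

$$s(z):=-\sum_jc_j\xi_j\,\frac{\psi(z)}{z-\xi_j}$$

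has degree at most $N-1-n$, and $s(0)=\psi(0)M_n(\Xi)$. For $z\in\Gamma$,

$$\prod_{l\neq j}|z-\xi_l|\le\prod_{l\ne j}|z^+-\xi_l|\le\frac{|\psi(z^+)|}{\varepsilon}\le\frac{eX^{13}}{\varepsilon}\,|\omega(z)| .$$

Hence $\|s/\omega\|_\Gamma\le X^{15}$, while $|s(0)/\omega(0)|\ge X^{-13}M_n(\Xi)$. Thus $E_n\ge X^{-28}M_n(\Xi)$, and Theorem 2.3 completes the proof.

Q.E.D.

We have not tried to reduce the exponent 29. If $\Omega$ is fixed, $\delta$ is bounded below and $n$ is proportional to $N$, then $W_n$ is exponentially small in $N$, and (3.2) identifies its exponential rate.

We next determine when the eigenvalues improve on the field of values. Let $\sigma_\infty$ be the equilibrium measure of $\Omega$, and let $G$ be the Green function of the exterior with pole at infinity. Outside $\Omega$,

$$\int\log|z-\xi|\,d\sigma_\infty(\xi)=\log\operatorname{cap}\Omega+G(z)$$

(see [19]). The convergence factor of $\Omega$ is $\gamma=e^{-G(0)}$. Define

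$$n_*:=\max\{t\ge0:\ \sigma\ge t\,\sigma_\infty\}.$$

**Theorem 3.4.** (a) If $n+1\le n_*$, then $X^{-29}\gamma^n\le W_n\le2X\gamma^n$.

(b) Fix $\Lambda$, and let $W_n^{(k)}$ be the worst case for matrices of order $kN$ in which each entry of $\Lambda$ is repeated $k$ times. If $k\to\infty$ and $n/k\to t$ with $n_*<t<N$, then

$$\limsup\,\bigl(W^{(k)}_n/\gamma^n\bigr)^{1/k}<1 .$$

**Proof.** By the maximum principle, every $f$ that competes for $E_n$ satisfies

$$|f(z)|\le\|f\|_\Gamma\,e^{-(n+1)G(z)},\qquad z\notin\Omega. \tag{3.6}$$

With (2.4), this gives the upper bound in (a).

For the lower bound, apply Lemma 3.1 to $m=\sigma-(n+1)\sigma_\infty$, which is positive and has mass $N-1-n$. With the resulting $s$, put $f=(\operatorname{cap}\Omega)^{n+1}s/\omega$. Then

$$|f(0)|\ge X^{-13}\gamma^{n+1},\qquad |f(z)|\le e|f(z^+)|\le eX^{13}\quad(z\in\Gamma).$$

Since $\Omega$ contains a disk of radius $\delta$, we have $\gamma\ge\delta/\varrho\ge1/X$. Thus $E_n\ge X^{-28}\gamma^n$, and (2.4) applies.

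Suppose that (b) fails. By (2.4), along a subsequence there are competing functions $f_k=s_k/\omega^k$ with $\|f_k\|_\Gamma=1$ and $|f_k(0)|\ge\gamma^ne^{-o(k)}$. The functions $v_k=k^{-1}\log|s_k|$ are subharmonic in the plane. By (3.6) and the maximum principle, they are locally bounded above uniformly in $k$, and

$$v_k(0)\to\log|\omega(0)|-tG(0).$$

Such a sequence has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v\ge\limsup v_k$ [14, Theorem 4.1.9]. By (3.6), $v\le\log|\omega|-tG$ outside $\Omega$. Equality holds at the origin, and hence throughout the exterior.

The Riesz measure of $v$ is therefore a positive measure on $\Omega$ with the same exterior potential as $\sigma-t\sigma_\infty$. Its balayage onto $\Gamma$ has that potential as well. A signed measure on $\Gamma$ is determined by its exterior potential, because harmonic polynomials are dense in $C(\Gamma)$. Thus $\sigma-t\sigma_\infty\ge0$, which contradicts $t>n_*$.

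Q.E.D.

Repeating the eigenvalues $k$ times multiplies $n_*$ by $k$, so the two parts locate the same threshold.

For example, let $\Omega$ be the disk $|z-1|\le r<1$, and let all eigenvalues equal $1+ra$, with $-1<a<1$. The density of $\sigma$ is a multiple of the Poisson kernel, and

$$n_*=N\,\frac{1-|a|}{1+|a|}.$$

If $\Omega$ is a rectangle, then $n_*=0$. Indeed, $\sigma$ has bounded density by the angle estimate in Lemma 3.2, whereas the density of $\sigma_\infty$ is unbounded at the corners.

## 4. Convergence for Real Eigenvalues

In this section, we assume only that $A$ has real eigenvalues and that $M$ is positive-definite. The matrix need not be diagonalizable. We write

$$\mu:=\lambda_{\min}(M),\qquad\tau:=\operatorname{tr}M=\sum_j\lambda_j ,$$

and note that every $\lambda_j\ge\mu$. We apply (2.2) and (2.3) directly, which avoids the factor $X$.

**Lemma 4.1.** Let $\Phi$ be a rational function with denominator $\prod_j(w+d_j)$, where $d_j>0$ and $\sum_jd_j\le B$. Suppose that $\Phi(w)=O(w^{-n})$ at infinity, with $n\ge1$, and that $|\Phi|\le1$ on the imaginary axis. Then

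$$|\Phi(w)|\le\exp\left(-\frac n2\operatorname{arsinh}\frac{nw}{B}\right),\qquad w>0 .$$

**Proof.** Let $Y=B/n$. The map $w=Y(\zeta-\zeta^{-1})/2$ takes $|\zeta|>1$ onto the complement of the segment $[-iY,iY]$. Write $d_j=Y\sinh\beta_j$, so that $w=-d_j$ corresponds to $\zeta=-e^{\beta_j}$. The function

$$\Phi(w)\,\zeta^n\prod_j\frac{\zeta+e^{\beta_j}}{1+e^{\beta_j}\zeta}$$

is analytic for $1<|\zeta|\le\infty$ and has modulus at most one on the unit circle. At $\zeta=e^\theta$, where $w=Y\sinh\theta$, the maximum principle gives

$$\log|\Phi(w)|\le-n\theta+\sum_j\log\frac{\cosh\frac12(\beta_j+\theta)}{\cosh\frac12(\beta_j-\theta)} .$$

Since $\tanh u\le u$ for $u\ge0$, the $j$th term of the sum is at most $\beta_j\theta/2$. Also $\sum_j\beta_j\le\sum_jd_j/Y\le n$. Hence $\log|\Phi(w)|\le-n\theta/2$.

Q.E.D.

**Theorem 4.2.** Let $A$ have real eigenvalues and positive-definite symmetric part. If $x:=n^2\mu/(2\tau)\ge1$, then

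$$\|r_n\|\le2x\,e^{1-x}\,\|r_0\| . \tag{4.1}$$

**Proof.** We may assume that $x>1$ and $r_n\ne0$, so that $n\le N-1$. Put $Q=\|r_0\|/\|r_n\|\ge1$, $\eta=\mu/x$ and $c=\mu-\eta$. Define

$$\Phi(w):=\frac{f_n(z)}{z-2c},\qquad z=c-w .$$

By (2.3), $\Phi(w)=O(w^{-n})$ and $|\Phi(c)|=1/(2c)$. The numbers $d_j$ for $\Phi$ are $\lambda_1-c,\dots,\lambda_N-c$ and $c$. Their sum is $\tau-(N-1)c\le\tau-nc$.

If $w$ is imaginary, then $|z-2c|=|z|\ge c$ and $\|(zI-A)^{-1}\|\le1/\eta$. Therefore

$$|\Phi(w)|\le\frac1c+\frac Q\eta\le\frac{Q\mu}{c\eta}=\frac{Qx}{c}.$$

Set $y=nc/\tau\in(0,1)$. Lemma 4.1 at $w=c$ gives

$$\frac1{2c}\le\frac{Qx}{c}\exp\left(-\frac n2\operatorname{arsinh}\frac{y}{1-y}\right)\le\frac{Qx}{c}\,e^{-ny/2},$$

because $\sinh y\le e^y-1\le y/(1-y)$. Finally, $ny/2=x-1$.

Q.E.D.

The same bound applies to each cycle of GCR($k$), with $n=k+1$. The next result shows that its exponent cannot be improved.

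**Theorem 4.3.** Fix $x>0$. Let $U_n(x)$ be the supremum of $\|r_n\|/\|r_0\|$ over all $r_0\ne0$ and all real matrices, of any order, with real eigenvalues, positive-definite symmetric part and $n^2\mu/(2\tau)\ge x$. Then

$$\lim_{n\to\infty}U_n(x)=e^{-x}.$$

**Proof.** We begin with the lower bound. Fix $0<\alpha<1$, let $N=\lceil n/\alpha\rceil$, and consider

$$A=\mu I+\begin{pmatrix}1&2&\cdots&2\\&1&\ddots&\vdots\\&&\ddots&2\\&&&1\end{pmatrix}. \tag{4.2}$$

The symmetric part is $\mu I$ plus the matrix of ones, so $\lambda_{\min}(M)=\mu$ and $\tau=N(1+\mu)$. For large $n$, choose $\mu>0$ so that $n^2\mu/(2\tau)=x$. Then $\mu N\to b:=2x/\alpha^2$.

Let $L_j$ be the Laguerre polynomials. The functions $\sqrt2e^{-t}L_j(2t)$, $0\le j<N$, are orthonormal in $L^2(0,\infty)$. Since $L_j'=-\sum_{l<j}L_l$, (4.2) is the matrix of $\mu-d/dt$ on their span.

Let $V$ be the subspace spanned by $t^je^{-t}$, $n\le j<N$. Let $u(t)=e^{-\mu t}$, and take $r_0$ to be the orthogonal projection of $u$ onto $V$. Integration by parts gives $(A\varphi,u)=\varphi(0)$. Every member of $V$ vanishes to order $n$ at the origin, so $(A^lr_0,u)=0$ for $1\le l\le n$. Hence $(r_n,u)=(r_0,u)=\|r_0\|^2$, and

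$$\frac{\|r_n\|}{\|r_0\|}\ge\frac{\|r_0\|}{\|u\|}. \tag{4.3}$$

To evaluate the right side, recall that the functions $t^ne^{-t}L_l^{(2n)}(2t)$, $l\ge0$, form an orthogonal basis of $L^2(0,\infty)$. They are eigenfunctions of the self-adjoint operator

$$\mathcal H=-\frac d{dt}\,t\,\frac d{dt}+t+\frac{n^2}t,$$

with eigenvalues $2(n+l)+1$. Thus $V$ is the spectral subspace on which $\mathcal H/N<2$. After the unitary change of variable $t=Nv$,

$$\frac{\mathcal H}N=-\frac1{N^2}\,\frac d{dv}\,v\,\frac d{dv}+v+\frac{(n/N)^2}{v}.$$

On each function in $C_c^\infty(0,\infty)$, these operators converge to multiplication by $v+\alpha^2/v$, and this set is a core for the limit. For self-adjoint operators, such convergence implies strong convergence of the spectral projections below any number that is not an eigenvalue of the limit [15, Corollary VIII.1.6 and Theorem VIII.1.15]. The projection onto $V$ therefore tends strongly to restriction to $(v_-,v_+)$, where $v_\pm=1\pm\sqrt{1-\alpha^2}$.

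In the new variable, $u/\|u\|$ tends to $\sqrt{2b}\,e^{-bv}$ in $L^2$. By (4.3),

$$\liminf U_n(x)^2\ge e^{-2bv_-}-e^{-2bv_+}.$$

As $\alpha\to0$, we have $bv_-=2x/v_+\to x$ and $bv_+\to\infty$. Hence $\liminf U_n(x)\ge e^{-x}$.

For the upper bound, take any sequence of admissible problems with $n\to\infty$ and $Q_n=\|r_0\|/\|r_n\|\to Q<\infty$. It suffices to show that $Q\ge e^x$. Scale each matrix so that $\tau=n^2/2$. Then $\mu\ge x$ and $N\le\tau/x$. The functions

$$\chi_n(t):=\frac{(e^{-tA}r_0,r_n)}{\|r_n\|^2}$$

satisfy $|\chi_n(t)|\le Q_ne^{-xt}$. Along a subsequence, they converge weak-* in $L^\infty(0,\infty)$ to a function $\chi$ with $|\chi(t)|\le Qe^{-xt}$ almost everywhere.

Fix $\eta>0$ and put $a=(1+2\eta/x)^{-1}$. By (2.2),

$$\Phi_n(w):=\int_0^\infty e^{-(w+\eta)t}\bigl(1-\chi_n(t)\bigr)\,dt=\frac{f_n(-w-\eta)}{w+\eta}.$$

This function is $O(w^{-n})$, and its modulus is at most $(1+Q_n)/\eta$ on the imaginary axis. Its numbers $d_j$ have sum $\tau+(N+1)\eta\le\tau/a$. Applying Lemma 4.1 and letting $n\to\infty$, we obtain

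$$\left|\int_0^\infty e^{-(w+\eta)t}\bigl(1-\chi(t)\bigr)\,dt\right|\le\frac{1+Q}{\eta}\,e^{-aw},\qquad w>0 .$$

It follows that the entire function

$$w\mapsto\int_0^ae^{w(a-t)}e^{-\eta t}\bigl(1-\chi(t)\bigr)\,dt$$

is bounded on the positive real axis. It is also bounded for $\operatorname{Re}w\le0$ and has exponential type. By the Phragmén–Lindelöf principle, it is bounded in the two remaining quadrants, and so it is constant. The constant is zero, as we see by letting $w\to-\infty$.

Thus $\chi=1$ almost everywhere on $(0,a)$, which forces $Qe^{-xa}\ge1$. Letting $\eta\to0$ gives $Q\ge e^x$.

Q.E.D.

Fix a tolerance $0<\epsilon<1$, and consider all matrices with real eigenvalues, positive-definite symmetric part and $\tau/\mu\le\kappa$. By Theorem 4.3, the worst-case number of steps needed to reach this tolerance is asymptotic to

$$\sqrt{2\kappa\log(1/\epsilon)}\qquad(\kappa\to\infty).$$

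For the matrices (4.2) with $x$ and $\alpha$ fixed, $\mu/\|A\|=O(n^{-2})$. Neither (1.2) nor its improvement in [2] then predicts any reduction in the limit. The bound (1.3) does not apply, because these matrices are defective.

The assumption of real eigenvalues cannot be dropped from Theorem 4.2. Let $N$ be even and $A=I+\rho S$, where $Se_j=e_{j+1}-e_{j-1}$ and $e_0=e_{N+1}=0$. Take $r_0=e_1$ and $n=N-1$. The vector $e_1+e_3+\dots+e_{N-1}$ is orthogonal to $Se_1,\dots,Se_n$, so the limit of $\|r_n\|$ as $\rho\to\infty$ is at least $\sqrt{2/N}$. Here $x=(N-1)^2/(2N)$, and (4.1) fails for large $N$.

## 5. Other Approaches

In this section, we describe the earlier work that is closest to ours.

The idea that a compressed multiplication operator is extremal among matrices with a given annihilating polynomial comes from model theory. See Pták and Young [17] for contractions, and Davies and Simon [6] for resolvents. Lemma 2.1 adapts this construction to a convex set. The resolvent estimate in Theorem 2.3 is a crude form of one in [6], and triangular matrices like the one in (4.2) occur there.

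Greenbaum [11] compares $\|q(A)\|$ with the least norm of a function that interpolates $q$ on the spectrum, which is the idea behind the upper bound in Theorem 2.2. The minimax step in that theorem parallels the proof that $M_n$ is attained for normal matrices [12]. We regard Theorem 2.2 as a combination of these ideas. Our main contributions are Theorem 2.3 and the results of Sections 3 and 4.

Beckermann and Kuijlaars [3] describe the superlinear convergence of the conjugate gradient method by an equilibrium problem in which the eigenvalue distribution is a constraint. Theorem 3.3 reduces the worst nonnormal case to a discrete polynomial problem of the kind they study, with the swept eigenvalues as nodes. The passage between degrees $n$ and $N-1-n$ is a finite counterpart of the duality between constraints and external fields used by Dragnev and Saff [7]. Discretizing a measure by arcs of equal mass is standard in weighted approximation [19].

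Nevanlinna [16] relates the speed of polynomial iterations to the growth of the resolvent as an analytic function, and our use of (2.2) is in the same spirit. Tichý, Liesen and Faber [20] analyze a single Jordan block, which corresponds to a disk with all eigenvalues at its center.

Two questions remain open. We do not know the smallest power of $X$ for which (3.2) holds, or whether the factor $2ex$ in (4.1) can be replaced by a constant for all $n$.
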